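# A Sharp Threshold for Efficient Rare-Event Simulation in Granular Credit Portfolios with Network Contagion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the probability of a large number $x$ of defaults by time $T$ in a granular portfolio, in which each default adds to the intensities of other firms through a weighted network. The network is arbitrary except that its row and column sums are at most $K$. Let $A\le x$ be the integrated baseline intensity of the portfolio, and let $R=(x/A)(1-e^{-KT})$. For $R\le r<1$, we give an unbiased estimator with bounded relative error. When $x/A$ is bounded, its expected cost after preprocessing the network is $O(x^2\log x)$. For exponentially rare events, it remains logarithmically efficient under arbitrary perturbations of the intensities of relative size $o(1)$. This covers the regime of Deng, Giesecke, and Lai (2012). For $R>1$, approximating the probability is NP-hard in the worst case, even within a factor $e^{cx}$ for some $c>0$.

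*Subject classifications:* rare-event simulation; default contagion; exact sampling; computational complexity.

## 1. Introduction

Large credit losses can arise when one failure weakens other firms and sets off further failures. The probabilities of such losses are too small for direct simulation, and the state space is too large for the forward equation. One therefore needs estimators whose error and cost remain controlled in the presence of contagion.

Deng, Giesecke, and Lai (2012), henceforth DGL, prove that a sequential importance sampling and resampling scheme is logarithmically efficient for the probability of $x=o(n)$ defaults among $n$ firms. Their theorem requires every surviving firm to have the same constant intensity up to a factor $1+o(1)$. Heterogeneity and contagion must therefore vanish in the limit. They do not expect their estimator to be strongly efficient, and they leave random position losses open.

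This paper determines how much contagion an efficient estimator can tolerate. We allow heterogeneous, time-dependent baseline intensities and any nonnegative network with row and column sums at most $K$. The portfolio is granular, in the sense that each firm has a small stressed default probability. The answer depends on the number $R$ defined in the abstract.

- If $R\le r<1$, a new sequential estimator is strongly efficient at nearly quadratic cost (Theorem 1). The theorem also allows perturbed intensities, and it yields logarithmic efficiency under the assumptions of DGL (Corollary 1).
- For unperturbed intensities and bounded tilts, strong efficiency extends to independent position losses that are bounded above and away from zero (Theorem 2).
- If $R>1$, then under standard complexity hypotheses no estimator of polynomial cost is strongly or even logarithmically efficient on all networks (Theorem 3).

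No mean-field structure is assumed. In the scaling of DGL, a single default may multiply a neighbor's intensity by a factor of order $n/x\to\infty$.

Several other schemes have efficiency guarantees. Giesecke and Shkolnik (2010) obtain logarithmic efficiency by rescaling all intensities by a common factor. Djehiche et al. (2016) use subsolutions for a mean-field model with finitely many groups and prove asymptotic optimality in the homogeneous case. Zhang et al. (2015) and Karim et al. (2022) treat affine and Hawkes processes of fixed dimension. For general networks, Sun et al. (2026) propose a Markov chain on conditioned paths and validate it numerically. To our knowledge, no earlier result gives bounded relative error at polynomial cost on general growing networks, or identifies where this becomes impossible.

We borrow several tools. The branching representation goes back to Hawkes and Oakes (1974), and the backward sampler for non-overlapping objects is due to Ferrari et al. (2002). The closest work in technique is Blanca et al. (2022). They sample connected subgraphs of bounded-degree graphs by exploration and rejection, up to a sharp threshold. Jain et al. (2022) combine tilting with local limit theorems. The telescoping estimator is standard; see Štefankovič et al. (2009). Our hardness proof pads an instance so as to fix an effective tilt, as Davies and Perkins (2023) do. The new elements are an exact sampler for colliding default cascades that works up to $R=1$, and a reduction that works for every $R>1$.

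Section 2 sets out the model. Section 3 constructs the estimator, and §4 proves its efficiency. Section 5 treats random losses, §6 proves the lower bound, and §7 concludes. An appendix analyzes the backward sampler.

## 2. Portfolio Credit Risk with Network Contagion

Let $M$ be a Markov chain on $\{0,1\}^n$ started at zero, where $M^i_t=1$ means that firm $i$ has defaulted by time $t$. In state $B$, firm $i$ defaults at rate

$$\pi^i(t,B)=\pi_0^i(t,B)\,e^{\delta^i(t,B)},\qquad \pi_0^i(t,B)=(1-B^i)\Big(a^i(t)+\sum_j\beta^{ij}B^j\Big).\tag{1}$$

Here $\beta^{ij}\ge0$, $\beta^{ii}=0$, the functions $a^i$ and $\delta^i$ are measurable, and

$$0\le a^i\le\bar a,\qquad \max_i\sum_j\beta^{ij}\le K,\qquad \max_j\sum_i\beta^{ij}\le K,\qquad |\delta^i|\le\eta\le1.\tag{2}$$

The self-exciting jump-diffusion model that DGL study numerically has a mimicking chain of the form (1) with $\eta=0$; see their equation (29) and Giesecke et al. (2010).

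Let $J=\sum_iM^i_T$. The goal is to estimate $\alpha=\mathbb P(J=x)$ for an integer $x\ge2$. Put

$$A_i=\int_0^Ta^i(t)\,dt,\qquad A=\sum_iA_i>0,\qquad z=\frac xA,\qquad R=z(1-e^{-KT}).$$

As is usual in exact simulation, our upper bounds charge unit cost for a real arithmetic operation, an elementary function, a uniform variate, and a memory access. We also charge unit cost for evaluating $a^i(t)$, for drawing $(i,t)$ from the density $a^i(t)/A$, and for drawing an index from a row or column of $\beta$. Alias tables for the last operation are built once, in time linear in $n$ and the number of nonzero entries.

## 3. Sequential Importance Sampling with Exact Tilting

### 3.1. Overview

Let $\mathbb P_0$ be the model with rates $\pi_0^i$. Define

$$\psi(\theta)=\log\mathbb E_0e^{\theta J},\qquad d\mathbb P_\theta=e^{\theta J-\psi(\theta)}d\mathbb P_0,\qquad p(\theta)=\mathbb P_\theta(J=x).$$

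For every $\theta$,

$$\alpha_0:=\mathbb P_0(J=x)=e^{\psi(\theta)-\theta x}p(\theta).\tag{3}$$

We will sample exactly from $\mathbb P_\theta$ without knowing $\psi$, and then estimate the two unknown factors in (3).

Fix $r\in[1/2,1)$ and set

$$\sigma=\tfrac15\log\frac1r,\quad \rho=e^{-\sigma},\quad \zeta=ze^{4\sigma},\quad \bar\theta=\log z+2\sigma,\quad D=\frac{\zeta A}{1-\rho},\quad d=\frac{\zeta\bar aT}{(1-\rho)^2}.$$

Two assumptions are in force throughout §§3 and 4.

**Assumption 1 (subcriticality).** $z\ge1$ and $R\le r$.

**Assumption 2 (granularity).** $z\bar aT\le e^{-4\sigma}\sigma(1-\rho)^3(1-r)/8$.

When the baseline intensities are comparable, $z\bar aT$ is of order $x/n$. Assumption 2 is equivalent to

$$d\le\sigma(1-\rho)(1-r)/8.\tag{4}$$

The letters $c$ and $C$ denote positive constants that depend only on $r$ and may change from line to line. Note that $D\le Cx$ and $e^{KT}\le1/(1-r)$.

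### 3.2. Cascades and Clusters

We construct $\mathbb P_0$ from a random forest whose nodes have birth times and labels. Roots labeled $i$ arrive on $[0,T]$ at rate $a^i(s)$. Every node has children at rate $K$ until time $T$. A child of a node labeled $j$ receives label $i$ with probability $\beta^{ij}/K$, and a dummy label with the remaining probability. Children of dummies are dummies. The trees form a Poisson process whose intensity measure $\nu$ has mass $A$.

Scan the nodes in time order. Call a node *effective* if its label is a firm, it is a root or has an effective parent, and no earlier effective node has its label. A firm without an effective node acquires one at rate $\pi_0^i$. Hence the effective nodes are the defaults of a chain with law $\mathbb P_0$, and we regard $\mathbb P_\theta$ as a law on forests.

The *shape* of a tree consists of its birth times and parent relations. Given a root at $t_1=s$, a shape with further births at $t_2<\dots<t_k$ and specified parents has density $K^{k-1}\prod_{j=1}^ke^{-K(T-t_j)}$. Thus the tree has $k$ nodes with probability

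$$(1-q_s)q_s^{k-1},\qquad q_s=1-e^{-K(T-s)},\tag{5}$$

and its mean size is at most $e^{KT}$. Given $k$, the later birth times are an ordered independent sample from the density proportional to $e^{Kt}$ on $[s,T]$. Each node picks its parent uniformly among the earlier nodes. Assumption 1 gives $\zeta q_s\le\rho$.

For a tree or a set of trees, let $|\cdot|$ be the number of nodes and $V(\cdot)$ the set of firms occurring as labels. Two such objects *overlap* if their sets $V$ intersect. A *cluster* $\Gamma$ is a finite nonempty set of trees that is connected under overlap.

A forest splits uniquely into pairwise non-overlapping clusters. Whether a node is effective depends only on its own cluster. Therefore $J=\sum_\Gamma J(\Gamma)$, where $J(\Gamma)$ counts the effective nodes of $\Gamma$ and $1\le J(\Gamma)\le|\Gamma|$.

Let $w$ be the restriction of $\sum_{k\ge1}\nu^{\otimes k}/k!$ to clusters, and put $w_\theta(d\Gamma)=e^{\theta J(\Gamma)}w(d\Gamma)$. The forest has law $e^{-A}\sum_{k\ge0}\nu^{\otimes k}/k!$ under $\mathbb P_0$. Grouping its trees into clusters shows that, under $\mathbb P_\theta$, the set of clusters has law proportional to

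$$\sum_{k\ge0}\frac1{k!}\,I(\Gamma_1,\dots,\Gamma_k\text{ do not overlap})\,w_\theta(d\Gamma_1)\cdots w_\theta(d\Gamma_k).\tag{6}$$

### 3.3. Sampling from the Tilted Measure

**Lemma 1.** *For $\theta\le\bar\theta$ and every firm $i$,*

$$\int e^{\sigma|\Gamma|}\,dw_\theta\le De^{\theta-\bar\theta},\qquad \int_{i\in V(\Gamma)}e^{\sigma|\Gamma|}\,dw_\theta\le d.\tag{7}$$

*There is a routine of expected cost at most $C$ that returns a cluster with sub-probability law $w_\theta/D$ and otherwise returns nothing.*

**Proof.** Let $\nu_\zeta(d\gamma)=\zeta^{|\gamma|}\nu(d\gamma)$. To *grow a shape* from $(s,k)$, continue with probability $(1-q_s)(\zeta q_s/\rho)^{k-1}$ and fail otherwise. On continuing, draw a shape conditionally on root time $s$ and size $k$.

A *free attempt* draws the root $(i,s)$ from $a^i(s)/A$ and the size $k$ with probability $(1-\rho)\rho^{k-1}$. It grows a shape and labels it forward as in §3.2. By (5), its output has law $\nu_\zeta/D$.

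An *attempt at firm $i$* has four steps.

1. Draw $s$ uniformly on $[0,T]$ and $k$ with probability $(1-\rho)^2k\rho^{k-1}$. Grow a shape.
2. Give label $i$ to a uniformly chosen node $v$, and label its ancestors backward. The parent of a node labeled $j$ receives label $j'$ with probability $\beta^{jj'}/K$. Fail with the remaining probability.
3. If the root has label $j$, continue with probability $a^j(s)/\bar a$ and fail otherwise. Label all remaining nodes forward.
4. Fail unless $v$ is the earliest node labeled $i$.

Step 2 is well defined by the bound on row sums. An edge contributes the same factor whether it is labeled forward or backward. Each tree containing $i$ arises from exactly one choice of $v$. Multiplying the probabilities shows that the output has law $I(i\in V(\gamma))\,\nu_\zeta(d\gamma)/d$.

An *exploration* starts either from the tree of one free attempt, or from a single firm and no tree. The discovered firms are the starting firm, if there is one, and the firms in the trees collected so far. While some discovered firm is unprocessed, take the smallest such firm and make a Poisson($d$) number of attempts at it. Abort if any attempt fails or returns a tree containing a processed firm. Otherwise, collect the new trees and declare the firm processed.

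The number of nodes generated is dominated by the total progeny of a branching process. Its offspring distribution has bounded variance and mean at most $2d/(1-\rho)\le1/2$. The number of nodes therefore has second moment at most $C$. The work is at most quadratic in this number, so its expectation is at most $C$.

Fix a cluster $\Gamma$ and a starting tree or firm in it. Exactly one run produces $\Gamma$: at each firm, it must collect all trees of $\Gamma$ that contain the firm and have not yet been collected. That step has probability element $e^{-d}\prod\nu_\zeta(d\gamma)$, with the product over the unordered set of new trees. Each firm in $V(\Gamma)$ is processed once. Put

$$\mu(d\Gamma)=e^{-d|V(\Gamma)|}\zeta^{|\Gamma|}w(d\Gamma).$$

An exploration from a free attempt thus has output law $t(\Gamma)\mu(d\Gamma)/D$, where $t(\Gamma)$ is the number of trees in $\Gamma$. The nonempty outputs of an exploration from firm $i$ have law $I(i\in V(\Gamma))\mu(d\Gamma)$, and they require at least one attempt at $i$. Hence $\mu$ has mass at most $D$, and $\mu(i\in V(\Gamma))\le d$.

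Since $1\le J(\Gamma)\le|\Gamma|$, $\bar\theta\ge0$, and $d\le\sigma$,

$$\frac{dw_\theta}{d\mu}(\Gamma)=e^{\theta J(\Gamma)+d|V(\Gamma)|}\zeta^{-|\Gamma|}\le e^{\theta-\bar\theta}e^{-\sigma|\Gamma|}.$$

This proves (7). The required routine explores from a free attempt and keeps the result with probability $t(\Gamma)^{-1}dw_\theta/d\mu$. ∎

By (7), the integral of $|\Gamma'|$ against $w_\theta$ over clusters $\Gamma'$ overlapping a given $\Gamma$ is at most $|\Gamma|d/\sigma\le|\Gamma|/8$. Call $(\Gamma_0,\dots,\Gamma_k)$ a *chain* if consecutive clusters overlap. Integrating out $\Gamma_k,\dots,\Gamma_1$ in turn gives

$$\int_{\text{chains}}|\Gamma_0|^j\,|\Gamma_k|\,dw_\theta^{\otimes(k+1)}\le8^{-k}\int|\Gamma|^{j+1}dw_\theta\le C8^{-k}Ae^\theta,\qquad j=0,1.\tag{8}$$

The appendix uses (8) to prove the next lemma.

**Lemma 2.** *For $\theta\le\bar\theta$, an exact sample from $\mathbb P_\theta$ can be generated at expected cost at most $Cx\log x$.*

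### 3.4. Basic Algorithm

Put $\theta_0=\bar\theta-\log(D/(\sigma x))$, $\theta_1=\bar\theta-\sigma$, and $\Theta=[\theta_0,\theta_1]$. The length of $\Theta$ is $\ell=3\sigma-\log(\sigma(1-\rho))\ge1$, which depends only on $r$.

For a path $Y$ with defaults $(i_j,t_j)$, the likelihood ratio of $\mathbb P$ to $\mathbb P_0$ is

$$Z(Y)=\exp\Big\{\sum_j\delta^{i_j}(t_j,Y_{t_j-})-\int_0^T\sum_i(\pi^i-\pi^i_0)(t,Y_t)\,dt\Big\}.\tag{9}$$

It equals one when $\eta=0$.

**Algorithm 1.** Fix an integer $m$. Every draw below uses Lemma 2 with fresh randomness.

1. Draw $\vartheta$ uniformly from $\Theta$ and a forest from $\mathbb P_\vartheta$. Repeat both draws until $J=x$. Keep the final $\vartheta$ and the default path $Y$.
2. Set $k=m\lceil|\vartheta|/\sigma\rceil$ and $h=\vartheta/k$. For $j=0,\dots,k-1$, draw a default count $J_j$ from $\mathbb P_{jh}$. Put $\hat G=\exp(h\sum_jJ_j)$.
3. Let $\hat p$ be the fraction of $m$ further draws from $\mathbb P_\vartheta$ that have $J=x$.
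4. Return $\hat\alpha=Z(Y)\,e^{-\vartheta x}\,\hat G\,\hat p$.

## 4. Efficiency Analysis

An unbiased estimator is *strongly efficient* if $\mathbb E\hat\alpha^2=O(\alpha^2)$, and *logarithmically efficient* if $\mathbb E\hat\alpha^2\le\alpha^{2-o(1)}$. We always state the cost along with these properties.

### 4.1. Rare-Event Regime and Result

**Theorem 1.** *For each $r\in[1/2,1)$ there are constants $C$ and $x_0$ with the following property. In the model (1)–(2), suppose that Assumptions 1 and 2 hold and that $m\ge x\ge x_0$. Then $\hat\alpha$ is nonnegative and unbiased, and*

$$\frac{\mathbb E\hat\alpha^2}{\alpha^2}\le\Big(1+\frac{Cx}{m}\Big)e^{C\eta x}.\tag{10}$$

*The expected cost is at most $Cm(1+\log z)\,x\log x$, plus one evaluation of (9) if $\eta>0$. The path $Y$ is an exact sample from $\mathbb P_0(\,\cdot\mid J=x)$.*

For $\eta=0$ and bounded $z$, a relative standard deviation $\varepsilon\le1$ therefore costs $O(\varepsilon^{-2}x^2\log x)$, uniformly over $n$ and the network.

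**Corollary 1.** *Let $x\to\infty$, $x=o(n)$, $c_1/n\le a^i(t)\le c_2/n$, and $T\sim bx$, where $c_1>0$ and $0<b<1/c_2$. Suppose $\limsup R<1$, and take $m=x$.*

(a) *If $\eta=O(1/x)$, then $\hat\alpha$ is strongly efficient.*

(b) *If $\eta\to0$ and $\alpha$ decays exponentially in $x$, then $\hat\alpha$ is logarithmically efficient. In particular, this holds under the assumptions of Theorem 1 of DGL.*

**Proof.** Eventually $1\le z=O(1)$, and $z\bar aT=O(x/n)\to0$ for $\bar a=c_2/n$. Hence (10) applies with any $r\ge1/2$ strictly between $\limsup R$ and 1.

DGL assume the same scaling, with rates $\pi^*+o(1/n)$ uniformly for surviving firms and $c_1/n\le\pi^*\le c_2/n$. This is the form of their Assumption 1 used in their equation (21). It is the case $K=0$, $a^i=\pi^*$, $\eta\to0$. In that case, $J$ is dominated by a Poisson variable of mean $(c_2b+o(1))x$, so $\alpha$ decays exponentially. ∎

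### 4.2. Proof of Strong Efficiency

We first bound the tilted moments, and then the probability of hitting $x$.

**Lemma 3.** *We have $\psi''(\theta)\le CAe^\theta$ for $\theta\le\bar\theta$, and $\psi'(\theta_0)\le x\le\psi'(\theta_1)$.*

**Proof.** Call a firm *covered* if it belongs to $V(\Gamma)$ for some cluster of the forest. By (6), the $k$th factorial moment measure of the clusters is at most $w_\theta^{\otimes k}$. Their first moment measure is exactly

$$\mathbb P_\theta(\text{no firm of }V(\Gamma)\text{ is covered})\,w_\theta(d\Gamma).\tag{11}$$

By (7), each firm is covered with probability at most $d$. Moreover, $\psi'(\theta)\le\int|\Gamma|\,dw_\theta\le De^{\theta-\bar\theta}/\sigma$, which equals $x$ at $\theta_0$.

For the lower bound, count only the clusters that consist of one tree. Since $\theta_1\ge0$, (11) and (4) give

$$\psi'(\theta_1)\ge e^{\theta_1}\int(1-d|\gamma|)\,\nu(d\gamma)\ge xe^\sigma\Big(1-\frac d{1-r}\Big)\ge x.\tag{12}$$

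For the variance we use an exchange argument in the manner of van den Berg (1993). Take two independent samples from (6), with counts $J$ and $J'$, and form the overlap graph on all their clusters. Each component is bipartite and can be divided between the samples in exactly two ways, which have equal weight. Given the union, the contributions of the components to $J-J'$ thus have independent symmetric signs. Consequently,

$$2\psi''(\theta)=\mathbb E(J-J')^2\le\mathbb E\sum_{\text{components}}\Big(\sum_{\Gamma\text{ in the component}}|\Gamma|\Big)^2.$$

Any two clusters in a component are joined by a chain of distinct clusters. The factorial moment measures of the union are at most $(2w_\theta)^{\otimes k}$. By (8), the right side is at most $\sum_{k\ge0}2^{k+1}C8^{-k}Ae^\theta\le CAe^\theta$. ∎

**Lemma 4.** *For $x\ge x_0$, we have $\bar p:=\ell^{-1}\int_\Theta p(\theta)\,d\theta\ge c/x$.*

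**Proof.** By Lemma 3, there is a $\theta_*\in\Theta$ with $\psi'(\theta_*)=x$. Work under $\mathbb P_{\theta_*}$ and condition on all clusters with more than one node. Let $U$ be the set of firms that these clusters cover. By (6), the firms $i\notin U$ independently carry a one-node cluster with probability $u_i/(1+u_i)$, where

$$u_i=e^{\theta_*}\int_0^Ta^i(s)(1-q_s)\,ds\le d,\qquad cx\le\sum_iu_i\le Cx.$$

Conditionally, $J$ is therefore an integer plus a sum of independent Bernoulli variables. Let $\bar J$ be its conditional mean. Its conditional variance is $v^2=\sum_{i\notin U}u_i/(1+u_i)^2$.

Since $\mathbb P_{\theta_*}(i\in U)\le d\le1/8$, Markov's inequality gives $\sum_{i\in U}u_i\le\frac12\sum_iu_i$ with probability at least $3/4$. Also, $\bar J$ has mean $x$ and variance at most $\psi''(\theta_*)\le Cx$. With probability at least $1/2$, therefore,

$$cx\le v^2\le Cx\qquad\text{and}\qquad|\bar J-x|\le C\sqrt x.\tag{13}$$

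Any sum $S$ of independent Bernoulli variables with variance $v^2>0$ satisfies

$$\sup_{k\in\mathbb Z}\big|v\,\mathbb P(S=k)-\varphi((k-\mathbb ES)/v)\big|\le C_0/v,$$

where $\varphi$ is the standard normal density and $C_0$ is absolute. This is Platonov's local limit theorem; see Pitman (1997). Together with (13), it gives $p(\theta_*)\ge c/\sqrt x$ for $x\ge x_0$.

For $\theta\in\Theta$, (3), Taylor's theorem, and Lemma 3 yield

$$p(\theta)=p(\theta_*)\,e^{(\theta-\theta_*)x-\psi(\theta)+\psi(\theta_*)}\ge p(\theta_*)\,e^{-Cx(\theta-\theta_*)^2}.\tag{14}$$

Integrate over a subinterval of $\Theta$ that has length $x^{-1/2}$ and contains $\theta_*$. ∎

**Proof of Theorem 1.** Step 1 takes $1/\bar p\le Cx$ draws on average, and the retained $\vartheta$ has density $p(\theta)/(\ell\bar p)$. The law $\mathbb P_\theta(\,\cdot\mid J=x)$ does not depend on $\theta$. Hence $Y$ has law $\mathbb P_0(\,\cdot\mid J=x)$ and is independent of $(\vartheta,\hat G,\hat p)$.

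Given $\vartheta$, the variables $\hat G$ and $\hat p$ are independent. We have $\mathbb E_{jh}e^{hJ}=e^{\psi((j+1)h)-\psi(jh)}$ and $\psi(0)=0$, so $\mathbb E(\hat G\mid\vartheta)=e^{\psi(\vartheta)}$. By (3), $\hat\alpha_0=e^{-\vartheta x}\hat G\hat p$ has conditional mean $\alpha_0$.

Since $|h|\le\sigma/m$, all arguments of $\psi$ in the next display are at most $\bar\theta$. Lemma 3 gives

$$\begin{aligned}\log\frac{\mathbb E(\hat G^2\mid\vartheta)}{e^{2\psi(\vartheta)}}&=\sum_{j=0}^{k-1}\big[\psi((j+2)h)-2\psi((j+1)h)+\psi(jh)\big]\\&\le CAh^2\sum_{j=0}^{k-1}e^{jh}\le CA|h|\,|e^\vartheta-1|\le\frac{Cx}m.\end{aligned}$$

Also, $\mathbb E(\hat p^2\mid\vartheta)\le p(\vartheta)^2+p(\vartheta)/m$, and $\mathbb E[1/p(\vartheta)]=1/\bar p$. By Lemma 4 and $m\ge x$,

$$\frac{\mathbb E\hat\alpha_0^2}{\alpha_0^2}\le e^{Cx/m}\Big(1+\frac1{m\bar p}\Big)\le1+\frac{Cx}m.$$

On a path with $x$ defaults, $\int_0^T\sum_i\pi_0^i\,dt\le A+KTx\le Cx$. Hence $|\log Z(Y)|\le C\eta x$, while $\mathbb EZ(Y)=\alpha/\alpha_0$. Independence now gives unbiasedness and (10).

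Steps 2 and 3 use at most $Cm(1+\log z)$ draws. The cost bound follows from Lemma 2 and Wald's identity. ∎

### 4.3. Discussion

The number $R$ has a direct meaning. Raising the baseline count from $A$ to $x$ rewards each default by a factor $z$. By (5), each further default in a cascade can cost as little as a factor $1-e^{-KT}$ in probability. If the product $R$ is below one, tilted cascades stay small and seldom collide. If it exceeds one, large cascades can dominate, and choosing among them becomes a combinatorial problem.

Theorem 1 concerns Algorithm 1 and makes no claim about the resampling weights of DGL. Like their scheme, it needs no search for a tilting parameter, because Step 1 selects a suitable tilt at random.

## 5. Random Position Losses

Let $l^1,\dots,l^n$ be independent of each other and of $M$, with values in $[l_0,1]$ for some $l_0>0$. Their laws may differ, and a draw from any of them has unit cost. Put $L=\sum_il^iM_T^i$. In this section $z$ is a free parameter.

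**Theorem 2.** *Fix $r\in[1/2,1)$, $l_0>0$, and $z_1\ge1$. There are positive constants $g_0$, $A_0$, and $C$ with the following property. Suppose that $\eta=0$, $A\ge A_0$, and some $z\in[1,z_1]$ satisfies*

$$z(1-e^{-KT})\le r,\qquad z\bar aT\le g_0,\qquad \mathbb EL\le y\le\sum_iA_i\,\mathbb E\big(l^iz^{l^i}\big).$$

*Then, for every integer $m\ge A$, the probability $\mathbb P(L\ge y)$ has a nonnegative unbiased estimator with relative variance at most $CA/m$ and expected cost at most $CmA\log A$.*

**Proof.** Constants may now depend on $r$, $l_0$, and $z_1$. Put $x=zA$; Lemmas 1–3 do not need $x$ to be an integer. Attach an independent copy of $l^i$ to every node labeled $i$, and let $L(\Gamma)$ be the sum of these marks over the effective nodes of $\Gamma$. Replace $J$ by $L$ in the definitions of $\psi$, $\mathbb P_\theta$, and $w_\theta$.

For $0\le\theta\le\bar\theta$, we have $dw_\theta/d\mu\le e^{-\sigma|\Gamma|}$. Thus Lemma 1 holds without the factor $e^{\theta-\bar\theta}$. The bound (8), Lemma 2, and the bound $\psi''\le CA$ follow with the same proofs.

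Take $\Theta=[0,\theta_1]$, whose length lies between $\sigma$ and $C$. By hypothesis, $\psi'(0)\le y$. The root of a one-tree cluster is effective, and its mark is independent of the shape. The argument for (12) therefore gives

$$\psi'(\theta_1)\ge e^{\sigma l_0}\Big(1-\frac d{1-r}\Big)\sum_iA_i\,\mathbb E\big(l^iz^{l^i}\big)\ge y$$

when $g_0$ is small enough. Choose $\theta_*\in\Theta$ with $\psi'(\theta_*)=y$.

Let $H_\theta=e^{-\theta(L-y)}I(L\ge y)\in[0,1]$ and $p(\theta)=\mathbb E_\theta H_\theta$. Then $\mathbb P(L\ge y)=e^{\psi(\theta)-\theta y}p(\theta)$. Modify Algorithm 1 so that Step 1 stops with probability $H_\vartheta$, Step 3 averages $H_\vartheta$, and Step 4 returns $e^{-\vartheta y}\hat G\hat p$. Since $H_\theta^2\le H_\theta$, the argument for (14) and the proof of Theorem 1 apply once we show $p(\theta_*)\ge c/\sqrt A$.

Condition as in Lemma 4, with $e^{\theta_*}$ replaced by $\mathbb Ee^{\theta_*l^i}$ in $u_i$. Then $L$ is a constant plus a sum of independent variables in $[0,1]$. The variance of the $i$th variable lies between $l_0^2u_i/(1+u_i)^2$ and $u_i$. As in (13), with probability at least $1/2$ the conditional variance $v^2$ is of order $A$ and the conditional mean is within $C\sqrt A$ of $y$.

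On this event, the Berry–Esseen theorem bounds the error of the normal approximation to the conditional distribution function by $1/v$. For $W\le v$, the interval $[y,y+W]$ thus has conditional probability at least $(cW-2)/v$. Take the constant $W=3/c$ and $A_0$ large. Then $p(\theta_*)\ge c\,e^{-\theta_1W}/\sqrt A$, as required. ∎

## 6. Hardness Above the Threshold

### 6.1. Result

Fix rationals $z>1$ and $K>0$. Let $\mathcal I(z,K)$ consist of the instances with

$$T=1,\qquad \eta=0,\qquad n=x^2,\qquad a^i\equiv a=1/(zx),$$

and a rational matrix $\beta$ satisfying (2). These instances have $x/A=z$ and $zaT=1/x\to0$. Rescaling time gives $a^i=1/n$ and $T=x/z$, which is the homogeneous baseline of DGL. If $z(1-e^{-K})<1$, Theorem 1 applies to all of them for large $x$.

In this section, cost is the running time of an ordinary randomized algorithm. We use the randomized *Gap Exponential Time Hypothesis* (Gap-ETH) of Dinur (2016) and Manurangsi and Raghavendra (2017). It asserts that, for some $c'>0$, no such algorithm can distinguish in time $O(2^{c'k})$ satisfiable 3-CNF formulas with $k$ clauses from those in which every assignment violates at least $c'k$ clauses.

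**Theorem 3.** *Suppose $R=z(1-e^{-K})>1$. On the class $\mathcal I(z,K)$, the following hold.*

(a) *For some $c>0$, approximating $\alpha$ within a factor $e^{cx}$ is NP-hard.*

(b) *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no unbiased estimator has both its expected cost and $\mathbb E\hat\alpha^2/\alpha^2$ bounded by a polynomial in $x$.*

(c) *Under Gap-ETH, no unbiased estimator with expected cost $e^{o(x)}$ is logarithmically efficient.*

### 6.2. Proof

Let $\tau$ denote the minimum size of a vertex cover of a graph. There are constants $\Delta\ge3$ and $\kappa>0$ for which the following problem is NP-hard: given $k$ and a graph with $N$ vertices and degrees at most $\Delta$, distinguish $\tau\le k$ from $\tau\ge k+\kappa N$ (Papadimitriou and Yannakakis 1991, Arora et al. 1998). The reduction from gap 3-SAT has linear size. Under Gap-ETH, for suitable $\Delta$, $\kappa$, and $c''>0$, the problem therefore has no randomized algorithm with running time $O(e^{c''N})$.

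Take such a graph, with $E$ edges. We use a large integer $Q$, which will be fixed independently of the graph, and assume that $N$ is large in terms of $Q$. Until $Q$ is fixed, constants depend only on $z$, $K$, and $\Delta$.

*Step 1: An amplifier.* Put $\lambda=K/Q$. Let $X$ be the birth process started at zero with rate $(Q-k)\lambda(k+1)$ in state $k$. Define $F(t)=\mathbb Ez^{X_t}$ and $F=F(1)$.

Since $R>1$, there is a $\xi\in(0,1)$ with $z(1-e^{-K(1-\xi)})>1$. For $k<\xi Q$, the birth rate is at least $K(1-\xi)(k+1)$. Comparison with (5) gives, for large $Q$,

$$F\ge\big[z(1-e^{-K(1-\xi)})\big]^{\lfloor\xi Q\rfloor}\ge e^{cQ}.\tag{15}$$

Now let $X^u$ have rate $(Q-k)(\lambda k+u(t))$, where $0\le u\le\lambda$. On a path with jumps at $t_1<\dots<t_k$, the likelihood ratio of $X^u$ to $X$ is

$$\prod_{j=1}^k\frac{\lambda(j-1)+u(t_j)}{\lambda j}\;\exp\int_0^1(Q-X_t)(\lambda-u(t))\,dt.$$

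The exponential lies in $[1,e^K]$, and the factors with $j\ge2$ have product in $[1/Q,1]$. It follows that

$$\mathbb Ez^{X^u_1}\le1+e^KF\,\sup u/\lambda.\tag{16}$$

If $u\ge\lambda/\Delta$ on $[2/Q,1]$, restricting to paths with no jump before $2/Q$ gives

$$\mathbb Ez^{X_1^u}\ge\frac{e^{-2K/Q}F(1-2/Q)}{\Delta Q}\ge\frac{cF}Q.\tag{17}$$

The last step uses $F'(t)\le(z-1)KQF(t)$, which holds because the rates of $X$ are at most $KQ$.

*Step 2: The network.* Choose a rational $\epsilon\in[1/F,2/F]$. By (15), $\epsilon\le\min(1,K/2)$ for large $Q$. Create a *source firm* and a *vertex firm* for each vertex, and a *block* of $Q$ firms for each edge. The nonzero impacts are as follows.

- Each source firm has impact $K/(2N)$ on every other source firm, and $\epsilon$ on its own vertex firm.
- Each vertex firm has impact $\lambda/\Delta$ on every firm in the blocks of its incident edges.
- Each block firm has impact $\lambda$ on the other firms in its block.

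All row and column sums are at most $K$. There are $n_0=2N+QE\le\Delta QN$ linked firms. Put $x=\Delta^2Q^2N$, and add isolated firms until $n=x^2$.

Let $S$ be the number of defaults among the linked firms. Let $b_j$ be the binomial probability of $j$ defaults among the isolated firms. For $k\le n_0$,

$$\frac{b_{x-k}}{b_x}=\prod_{j=0}^{k-1}\frac{x-j}{(n-n_0-x+j+1)(e^a-1)}=z^ke^{O(N)}.$$

Indeed, the $j$th factor is $z(1-j/x)(1+O(1/x))$, while $n_0\le x/2$ and $n_0^2/x\le N$. Stirling's formula gives $\log b_x=-xI_z+O(\log x)$, where $I_z=\log z-1+1/z$. Since $\alpha=\sum_k\mathbb P(S=k)b_{x-k}$, we obtain

$$\log\alpha=-xI_z+\log\mathbb Ez^S+O(N).\tag{18}$$

*Step 3: An upper bound on $\mathbb Ez^S$.* The blocks do not affect the source or vertex firms. Given the histories of those firms, the block counts are independent processes $X^u$. Here $u(t)$ equals $a$ plus $\lambda/\Delta$ times the number of defaulted endpoints of the edge. For large $N$, we have $a\le\min(\epsilon,\lambda/3,\lambda e^{-K}/F)$, so $u\le\lambda$.

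Let $W$ be the set of vertex firms that default by time 1. A given $W$ has probability at most $(2\epsilon)^{|W|}$. By (16), an edge covered by $W$ contributes a factor at most $2e^KF$. An uncovered edge contributes at most $2\le2e^KF\epsilon$.

The size of $W$ plus the number of uncovered edges is at least $\tau$. The source and vertex firms contribute at most $z^{2N}$. Summing over the $2^N$ sets $W$ gives

$$\mathbb Ez^S\le e^{O(N)}F^E\epsilon^\tau\le e^{O(N)}F^{E-\tau}.\tag{19}$$

*Step 4: A lower bound on $\mathbb Ez^S$.* The number of defaulted source firms is a birth process with rates $r_j=(N-j)(a+Kj/(2N))=O(N)$. All source firms default by time $1/Q$ with probability at least

$$e^{-O(N)}\frac{Q^{-N}}{N!}\prod_{j=0}^{N-1}r_j\ge e^{-O(N)}\frac{Q^{-N}}{N!}\,Na\Big(\frac K{2N}\Big)^{N-1}((N-1)!)^2\ge Q^{-O(N)}.$$

Given this event, all vertex firms of a fixed minimum cover have defaulted by time $2/Q$ with probability at least $(\epsilon/(2Q))^\tau$. Then (17) applies to every block. Hence $\mathbb Ez^S\ge Q^{-O(N)}F^{E-\tau}$. Combining this with (18) and (19) gives

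$$\log\alpha=-xI_z+(E-\tau)\log F+O(N\log Q).\tag{20}$$

*Step 5: Conclusion.* By (15), we can fix $Q$ so that the error in (20) is at most $\kappa N(\log F)/8$. The numbers $Q$, $F$, and $\epsilon$ are now constants, and $x$ is a constant multiple of $N$. An approximation of $\log\alpha$ within $\kappa N(\log F)/8=cx$ determines $\tau$ within $\kappa N/4$. This proves (a).

Suppose $\mathbb E\hat\alpha^2/\alpha^2\le B$. By Chebyshev's inequality, the average of $\lceil40B\rceil$ independent copies is within a factor two of $\alpha$ with probability at least $0.9$. Stopping at ten times a bound on the expected running time loses at most $0.1$ in probability. This proves (b).

By (20), $\alpha\ge e^{-O(x)}$ on the constructed instances. Logarithmic efficiency would thus give $B=e^{o(x)}$. With expected cost $e^{o(x)}$, the same procedure would solve the gap problem in time $O(e^{c''N})$ for every $c''>0$. This proves (c). ∎

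## 7. Conclusion

For granular portfolios with additive contagion, the worst-case tractability of large default counts changes at $R=1$. Below this value, exact sampling of tilted cascades gives a strongly efficient estimator on every network with the given row and column bounds. Above it, even the exponential decay rate is NP-hard to approximate.

The results do not cover the critical case $R=1$. They also say nothing about particular networks above the threshold, such as those with a few systemic firms, which may still be tractable. The constants have not been optimized and deteriorate as $r\to1$. Performance on portfolios of moderate size remains to be tested numerically.

## Appendix

This appendix proves Lemma 2 using the backward construction of Ferrari et al. (2002).

*Construction.* On an auxiliary time axis, let clusters be born at rate $w_\theta$ and live for independent unit exponential times. An *ancestor* of a cluster is an older cluster that overlaps it and is alive at its birth. Mark the clusters alive at time 0, their ancestors, the ancestors of those, and so on. Let $-H$ be the earliest birth time of a marked cluster, with $H=0$ if there is none.

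Consider sequences $\Gamma_0,\dots,\Gamma_k$ in which $\Gamma_0$ is alive at time 0 and each subsequent cluster is an ancestor of the preceding one. Let $-s$ be the birth time of $\Gamma_k$. Clusters alive at a fixed time, together with their ages $u$, have intensity $w_\theta(d\Gamma)e^{-u}du$. The Mecke formula for Poisson processes and (8) give

$$\mathbb E\sum_{\text{sequences}}e^{s/2}|\Gamma_k|\le\sum_{k\ge0}2^{k+1}C8^{-k}x\le Cx.\tag{21}$$

Hence finitely many clusters are marked, and $\mathbb Ee^{H/2}\le1+Cx$. By Jensen's inequality, $\mathbb EH\le C\log x$.

Visit the marked clusters in order of birth, and keep each one if none of its ancestors was kept. Output the kept clusters that are alive at time 0.

*Exactness.* Use the same births and lifetimes to drive a process that starts empty at time $-t$ and rejects any newborn overlapping a cluster currently present. This process satisfies detailed balance for (6). It is dominated by an infinite-server queue with finite arrival rate, so the empty state is positive recurrent. Its law at time 0 therefore converges to (6) as $t\to\infty$. For $t>H$, its state at time 0 equals the output. The output thus has law (6).

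*Cost.* Generate the clusters alive at time 0 by a Poisson($D$) number of calls to the routine of Lemma 1. Then sweep backward in time. In reverse time, further clusters appear through calls at rate $D$, and each current cluster reaches its birth at rate one. Keep a list of the current clusters at each firm. When a marked cluster reaches its birth, use these lists to record and mark its ancestors.

The sweep ends once no current cluster is marked. This occurs after backward time $H$, which is a stopping time. By Wald's identity, generating the clusters and maintaining the lists has expected cost at most $CD(1+\mathbb EH)$. Recording the ancestors and making the forward pass cost at most a constant times $\sum_{\text{sequences}}|\Gamma_k|$, whose mean is at most $Cx$ by (21). The total expected cost is at most $Cx\log x$. ∎
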